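\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathcal E}

\begin{document}

\title{The interim core without honest reporting: concave exchange economies with independent private values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{interim} (coarse) core of an exchange economy in which types are never verified, so that coalitions must use Bayesian incentive compatible, possibly random, mechanisms. Type sets are finite, types are independent, values are private, endowments are fixed, and utilities are continuous and concave. Money is not assumed. We prove that, for any number of agents, some incentive compatible mechanism is \emph{interim} individually rational, incentive efficient and blocked by no pair. Hence the incentive compatible \emph{interim} core is nonempty when there are at most three agents. These bounds are exact. If any one further proper coalition is allowed to block, existence fails in an open set of economies around a quasi-linear economy with a single informed agent. In particular, the core can be empty for every number of agents from four on. With three agents, it can be empty if values are interdependent, or if negotiation is \emph{ex ante}. The existence result extends to compact type spaces when objections are required to bring a uniform gain.
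\end{abstract}

\textbf{Keywords:} coarse core; \emph{interim} core; incentive compatibility; independent private values; pairwise stability; exchange economies.

JEL Classification codes: C71; D51; D82.

\section{Introduction}

We investigate whether the \emph{interim} core of an exchange economy remains nonempty when agents can lie about their information. We work with independent private values, the standard environment of mechanism design. Each agent knows his own utility function, and this tells him nothing about those of the others.

\bigskip
In the coarse core of \citet{WIL78}, a coalition may object on any event that is common knowledge among its members. The private core of \citet{YAN91} requires each agent's consumption to be measurable with respect to his own information. \citet{ASK15} developed an \emph{interim} core that lies between the two, and proved its non-emptiness for concave utilities. He assumes either that the state is revealed before delivery or that agents report it honestly, and he leaves the incentive problem aside as a difficult one. Private measurability is known to help with incentives \citep{KoY93}. However, with independent types, fixed endowments and exact feasibility, it permits only constant allocations. Contracts that use private information must rely on reports.

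\bigskip
\citet{VOH99} added incentive constraints to the coarse core. He showed that the resulting core is nonempty if information is non-exclusive, meaning that what one agent knows can be deduced from what the others know, and that it may be empty otherwise. The difficulty is that averaging contracts, as one does to apply the theorem of \citet{SCA67}, need not preserve incentive compatibility when utilities are not linear. \citet{MYE07} obtained the non-emptiness of another \emph{interim} core with independent types. He assumes side payments and a balanced decision structure, which a concave economy with exact feasibility need not have. At the \emph{ex ante} stage, \citet{FMeV02} gave a quasi-linear economy whose incentive compatible core is empty even with lotteries. With quasi-linearity and independent private values, the \emph{ex ante} core is nonempty thanks to the transfers of \citet{AGV79}; see \citet{FOR06}. This argument does not reach the \emph{interim} stage, where first-best efficiency conflicts with individual rationality \citep{MyS83}. Surveys are provided by \citet{FMiV02} and \citet{FoS13}. To our knowledge, the existence question for the \emph{interim} core under independent private values has not been decided.

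\bigskip
In this paper we decide it, for finite type sets, concave utilities and random mechanisms. For any number of agents, there is an incentive compatible mechanism that is blocked neither by an individual, nor by a pair, nor by the grand coalition (Theorem \ref{THM1}). No money, monotonicity or single crossing is needed. No other coalition can be added to this list (Theorem \ref{THM3}). Thus non-emptiness of the incentive compatible \emph{interim} core is guaranteed exactly when there are at most three agents.

The key step is Lemma \ref{KEY}, a form of balancedness that survives both incentive and participation constraints. When transfers are available, a coalition can attain a vector of expected payoffs as soon as every subcoalition obtained by removing one member can. The proof does not average incentive compatible mechanisms. It shows that, if the coalition ran a deficit, its participation constraints would have no shadow cost. The other tools have known sources. Fictitious transfers with endogenous weights go back to \citet{SHA69}, and were combined with the multipliers of incentive constraints by \citet{MYE84}. The role of odd cycles in pairwise stability is familiar from \citet{TAN91} and \citet{AhF03}.

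\bigskip
Section \ref{PAIRS} contains the model and the existence results. Section \ref{LARGE} treats larger coalitions and ends with two examples, on \emph{ex ante} negotiation and on interdependent values. Section \ref{COM} is a closing comment.

\section{Objections by pairs}\label{PAIRS}

The timing is as follows. Agents learn their types and then negotiate. A contract specifies a lottery over allocations for each profile of reports. Reports are sent confidentially and goods are delivered. The true types are never verified.

\subsection{Conceptual aspects}\label{MODEL}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. We write $S-i$ for $S\setminus\{i\}$ and $y(S)$ for $\sum_{i\in S}y_i$. There are $l$ goods. Assume that

\begin{itemize}
\item[\textbf{R1)}] Agent $i$ has a finite set of types $T_i$. Types are independent, and that of $i$ has a distribution $p_i$ with full support.
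\item[\textbf{R2)}] The endowment $e_i\in\R^l_+$ does not depend on types. The utility $u_i:\R^l_+\times T_i\to\R$ depends only on the bundle and the type of $i$.
\item[\textbf{R3)}] Each $u_i(\cdot,t)$ is continuous and concave.
\end{itemize}

Subtracting constants, we assume $u_i(e_i,t)=0$ for all $i$ and $t$. Denote the economy by
$$\EE=(N,(T_i,p_i,u_i,e_i)_{i\in N}).$$
Put $T_S=\prod_{i\in S}T_i$. In the language of the partition model, the state space is $T_N$ and the information field $\FF_i$ is generated by the $i$th coordinate. Expectation over types is denoted by $E$.

The allocations of a coalition $S$ form the compact convex set
$$A_S=\Big\{x\in(\R^l_+)^S:\sum_{i\in S}x_i=\sum_{i\in S}e_i\Big\}.$$
A \emph{mechanism} for $S$ is a map $m:T_S\to\Delta(A_S)$, where $\Delta(A_S)$ is the set of Borel probabilities on $A_S$. With the topology of weak convergence, the mechanisms form a compact convex metrizable set. If agent $i\in S$ has type $t$ and reports $s$, while the others are truthful, he obtains
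$$U_i^m(s|t)=\sum_{r\in T_{S-i}}\ \prod_{j\in S-i}p_j(r_j)\int u_i(x_i,t)\,m(s,r)(dx).$$
This is affine and continuous in $m$. Write $U_i^m(t)=U_i^m(t|t)$.

The mechanism $m$ is \emph{incentive compatible} if $U_i^m(t)\ge U_i^m(s|t)$ for all $i\in S$ and $s,t\in T_i$. It is \emph{individually rational} if $U_i^m(t)\ge0$ for all $i$ and $t$. An incentive compatible mechanism for $N$ is \emph{incentive efficient} \citep{HoM83} if no other such mechanism is at least as good for every type of every agent and better for one of them.

\begin{definition}\label{CORE}
A coalition $S$ blocks a mechanism $m$ for $N$ if there are a nonempty event $F\in\bigwedge_{i\in S}\FF_i$ and an incentive compatible mechanism $m'$ for $S$ such that
$$U_i^{m'}(t_i)>U_i^m(t_i)\quad\text{for all } t\in F\text{ and all }i\in S.$$
The incentive compatible \emph{interim} core of $\EE$ consists of the incentive compatible mechanisms for $N$ that no coalition blocks.
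\end{definition}

This is the blocking rule of \citet{WIL78} and \citet{ASK15}, with incentive constraints as in \citet{VOH99}. Under R1), the only nonempty event that is common knowledge to two or more agents is $T_N$. Such a coalition must therefore improve all the types of all its members. A single agent can object at any one of his types, so no singleton blocks $m$ if and only if $m$ is individually rational.

\begin{remark}
If utilities are nondecreasing, all the results and proofs below remain valid under free disposal, that is, with an inequality in the definition of $A_S$.
\end{remark}

\subsection{An auxiliary game with transfers}\label{AUX}

Fix $\varepsilon\ge0$. A mechanism is \emph{$\varepsilon$-incentive compatible} if $U_i^m(t)\ge U_i^m(s|t)-\varepsilon$ for all $i,s,t$. Positive values of $\varepsilon$ are needed only in Subsection \ref{CONT}.

Fix also weights $w_i(t)>0$, for $i\in N$ and $t\in T_i$. A \emph{scheme} for $S$ is a mechanism $m$ for $S$ together with fictitious transfers $\tau_i:T_i\to\R$, $i\in S$. Its payoffs and its revenue are
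$$G_i(s|t)=w_i(t)U_i^m(s|t)+\tau_i(s),\qquad G_i(t)=G_i(t|t),\qquad R=-\sum_{i\in S}E\tau_i .$$
The scheme is \emph{admissible} if $R\ge0$ and
\begin{equation}\label{ICIR}
G_i(t)\ge G_i(s|t)-\varepsilon w_i(t),\qquad G_i(t)\ge0,\qquad\text{for all }i\in S,\ s,t\in T_i.
\end{equation}
Define
$$V_w(S)=\{y\in\R^S:\text{ some admissible scheme for $S$ has } EG_i\ge y_i\text{ for all } i\in S\}.$$
Disjoint coalitions can run their schemes side by side. Hence
\begin{equation}\label{SUPER}
V_w(S)\times V_w(S')\subseteq V_w(S\cup S')\quad\text{if }S\cap S'=\emptyset.
\end{equation}

\begin{lemma}\label{KEY}
Let $B\subseteq N$, $|B|\ge2$, and $y\in\R^B$. If $y_{B-k}\in V_w(B-k)$ for every $k\in B$, then $y\in V_w(B)$.
\end{lemma}

\begin{proof}
For each $k\in B$, let $(m^k,\tau^k)$ be an admissible scheme for $B-k$ that attains $y_{B-k}$. Only finitely many expected utilities are attached to a lottery, so by Carath\'eodory's theorem we may assume that the lotteries of $m^k$ have finite supports.

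\medskip
\emph{Step 1: the bound without incentives.} For $t\in T_B$, let $x^k(t)$ be the mean of $m^k(t_{B-k})$, and put
$$\bar x_i(t)=\frac1{|B|-1}\sum_{k\in B-i}x_i^k(t).$$
Then $\bar x(t)\in A_B$. Since the revenue of $(m^k,\tau^k)$ is nonnegative, $\sum_{i\in B-k}E[w_iU_i^{m^k}]\ge y(B-k)$. By concavity,
\begin{equation}\label{FB}
E\sum_{i\in B}w_i(t_i)u_i(\bar x_i(t),t_i)\ \ge\ \frac1{|B|-1}\sum_{k\in B}y(B-k)=y(B).
\end{equation}

\emph{Step 2: a linear program.} Let $X\subset A_B$ be a finite set that contains every $\bar x(t)$, and every allocation $(x,e_k)$ with $x$ in the support of a lottery of $m^k$. In the rest of the proof, all lotteries for $B$ are on $X$.

Maximize $R$ over the schemes for $B$ that satisfy \eqref{ICIR} and $EG_i\ge y_i$ for $i\in B$. This finite linear program is feasible, since a constant mechanism with large constant transfers satisfies the constraints. It is bounded, since $G_i\ge0$ bounds the transfers from below. Let $(m^*,\tau^*)$ be a solution, with payoffs $G^*_i$ and revenue $R^*$. We must show that $R^*\ge0$. Suppose that $R^*<0$.

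By duality, there are nonnegative multipliers $\alpha_i(s,t)$, $\beta_i$, $\gamma_i(t)$ such that $(m^*,\tau^*)$ maximizes $\Lambda=\sum_{i\in B}\Lambda_i$ over all schemes, where
\begin{align*}
\Lambda_i={}&-E\tau_i+\beta_i(EG_i-y_i)+\sum_t\gamma_i(t)G_i(t)\\
&+\sum_{s,t}\alpha_i(s,t)\big(G_i(t)-G_i(s|t)+\varepsilon w_i(t)\big).
\end{align*}
By complementary slackness, $\Lambda_i(m^*,\tau^*)=-E\tau^*_i$, and the maximum of $\Lambda$ is $R^*$.

The function $\Lambda$ is affine and bounded above, and $\tau_i$ is unrestricted and appears only in $\Lambda_i$. Therefore $\Lambda_i$ does not depend on the transfers. We write $\Lambda_i(m)$, and we may evaluate it with any transfers we like. Adding a constant to $\tau_i$ shows that
\begin{equation}\label{ONE}
\beta_i+\sum_t\gamma_i(t)=1.
\end{equation}

\emph{Step 3: the multipliers $\gamma_i$ vanish.} Fix $i\in B$. Call a \emph{plan} any map $z:T_{B-i}\to\Delta(X)$, and view it as a mechanism for $B$ that ignores the report of $i$. Put
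$$\pi(z)=\sum_{j\in B-i}\Lambda_j(z).$$
A mechanism $m$ consists of one plan $m(t,\cdot)$ for each $t\in T_i$. Because types are independent and values are private, $U_j^m(\cdot|\cdot)=\sum_tp_i(t)U_j^{m(t,\cdot)}(\cdot|\cdot)$ for $j\ne i$. Hence
\begin{equation}\label{SLICE}
\Lambda(m)=\Lambda_i(m)+\sum_{t\in T_i}p_i(t)\,\pi(m(t,\cdot)).
\end{equation}
For $t\in T_i$, let
$$\sigma(t)=\max_z\ \big[w_i(t)U_i^z(t)+\pi(z)\big],$$
and let $z_t$ be a maximizing plan. Consider the plan that leaves $i$ with $e_i$ and applies $m^i$ to the others. It gives $i$ utility zero. Evaluating with the transfers $\tau^i$, we see that its value of $\pi$ is at least $-\sum_{j\in B-i}E\tau^i_j\ge0$. Thus $\sigma\ge0$.

Now make $i$ a residual claimant: take $m^\circ(t,\cdot)=z_t$ and $\tau_i^\circ(t)=\pi(z_t)$. Then $G_i(t)=\sigma(t)\ge0$, and $G_i(t)\ge G_i(s|t)$ for all $s$. In \eqref{SLICE}, the last sum cancels the term $-E\tau_i^\circ$ of $\Lambda_i$, so
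$$R^*\ge\Lambda(m^\circ)\ge\beta_i(E\sigma-y_i).$$
On the other hand, \eqref{SLICE} applied to $m^*$ gives
$$R^*=\sum_tp_i(t)\big[w_i(t)U_i^{m^*}(t)+\pi(m^*(t,\cdot))\big]-EG_i^*\ \le\ E\sigma-y_i.$$
Consequently $R^*\ge\beta_iR^*$. As $R^*<0$, we get $\beta_i\ge1$. By \eqref{ONE}, $\beta_i=1$ and $\gamma_i=0$.

\medskip
\emph{Step 4: conclusion.} Step 3 applies to every $i\in B$. Therefore, for any scheme that satisfies the incentive inequalities in \eqref{ICIR}, whether or not $G_i\ge0$,
$$\Lambda(m)\ge\sum_{i\in B}E[w_iU_i^m]-y(B).$$
Let $\hat x(t)$ maximize $\sum_{i\in B}w_i(t_i)u_i(x_i,t_i)$ over $X$. Use the expected transfers of \citet{GRO73},
$$\hat\tau_i(s)=E\sum_{j\in B-i}w_j(t_j)\,u_j(\hat x_j(s,t_{B-i}),t_j).$$
Then $G_i(s|t_i)$ is the expected weighted sum of all utilities when $i$ reports $s$. This is largest at $s=t_i$, so the incentive inequalities hold. Since $\bar x(t)\in X$, inequality \eqref{FB} yields $R^*\ge\Lambda(\hat x)\ge0$, a contradiction.
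\end{proof}

Let $\CC$ be the family of all singletons and pairs. A family $\BB$ of coalitions is \emph{balanced} if there are positive weights $\delta_S$, $S\in\BB$, with $\sum_{S\ni i}\delta_S=1$ for all $i\in N$.

\begin{lemma}\label{BAL}
Let $\BB\subseteq\CC$ be balanced and $y\in\R^N$. If $y_S\in V_w(S)$ for all $S\in\BB$, then $y\in V_w(N)$.
\end{lemma}

\begin{proof}
View the pairs of $\BB$ as the edges of a graph on $N$. Consider the polytope of nonnegative edge weights whose sum at each vertex is at most $1$. At any extreme point, the edges of positive weight form vertex-disjoint single edges of weight $1$ and odd cycles with weights $1/2$ \citep{BAL65,LoP86}. Take the face on which the sum equals $1$ at every $i$ with $\{i\}\notin\BB$. It is nonempty because $\BB$ is balanced. An extreme point of this face partitions $N$ into singletons of $\BB$, pairs of $\BB$, and vertex sets of odd cycles of the graph.

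Let $B$ be the vertex set of such a cycle. For each $k\in B$, the set $B-k$ is a disjoint union of pairs of $\BB$, so $y_{B-k}\in V_w(B-k)$ by \eqref{SUPER}. Lemma \ref{KEY} gives $y_B\in V_w(B)$. A last use of \eqref{SUPER} ends the proof.
\end{proof}

\subsection{Non-emptiness}

We now remove the transfers. The weights are chosen so that every type either pays the same small fee, or has a weight that makes all transfers negligible to him.

\begin{proposition}\label{PROP}
Assume R1)--R3), and let $\varepsilon\ge0$. There is an $\varepsilon$-incentive compatible and individually rational mechanism $m$ for $N$ with the following property. For every pair $S$ and every $\varepsilon$-incentive compatible mechanism $m'$ for $S$, we have $U_i^{m'}(t)\le U_i^m(t)$ for some $i\in S$ and $t\in T_i$.
\end{proposition}

\begin{proof}
Let $M\ge1$ bound all the $|u_i|$ on feasible bundles, and put $\kappa=n/\min_{i,t}p_i(t)$. For any scheme with $R\ge0$ and any $c\ge0$,
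\begin{equation}\label{BOUND}
\tau_i(t)\ge-c\ \text{ for all }i,t\quad\Longrightarrow\quad\tau_i(t)\le\kappa c\ \text{ for all }i,t.
\end{equation}
Fix $\eta\in(0,1)$. Let each weight $w_i(t)$ range over $[\eta/(2M),1]$, and let $y$ range over $[-1,M+1]^N$. By \eqref{ICIR} and \eqref{BOUND}, the transfers of an admissible scheme lie in $[-M,\kappa M]$.

For $S\in\CC$, let $\MM_S$ be the set of $\varepsilon$-incentive compatible and individually rational mechanisms for $S$. It is compact, contains the no-trade mechanism, and does not depend on $w$. Define the continuous functions
$$d_S(w,y)=\max_{m'\in\MM_S}\ \min_{i\in S}\big(E[w_iU_i^{m'}]-y_i\big),\qquad
\varphi(w,y)=\max_{\BB}\ \min_{S\in\BB}d_S(w,y),$$
where $\BB$ runs over the balanced subfamilies of $\CC$. Let $\Gamma(w,y)$ be the set of schemes for $N$ that are admissible at $w$ and satisfy
$$EG_i\ge y_i+\varphi(w,y)\quad\text{for all }i\in N.$$
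An element of $\MM_S$ with zero transfers is an admissible scheme. Lemma \ref{BAL}, applied to a family $\BB$ that attains $\varphi(w,y)$, therefore shows that $\Gamma(w,y)\ne\emptyset$. The correspondence $\Gamma$ has convex values and a closed graph.

Consider the compact convex set of tuples $(w,y,\delta,m,\tau)$, where $w$ and $y$ are as above, $\delta\in[0,2]^{\CC}$, $m$ is a mechanism for $N$, and each $\tau_i(t)$ lies in $[-M,\kappa M]$. To such a tuple associate all the tuples $(\tilde w,\tilde y,\tilde\delta,\tilde m,\tilde\tau)$ of this set for which
\begin{itemize}
\item[1)] $(\tilde m,\tilde\tau)\in\Gamma(w,y)$;
\item[2)] each $\tilde\delta_S$ maximizes $\tilde\delta_S\,d_S(w,y)$;
\item[3)] each $\tilde y_i$ maximizes $\tilde y_i\,(\sum_{S\ni i}\delta_S-1)$;
\item[4)] each $\tilde w_i(t)$ maximizes $\tilde w_i(t)\,(\tau_i(t)+\eta)$.
\end{itemize}
This correspondence has nonempty convex values and a closed graph. By the extension of Kakutani's theorem to locally convex spaces \citep{GLI52}, it has a fixed point $(w,y,\delta,m_\eta,\tau)$.

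\medskip
We first examine the coalitions. If $\sum_{S\ni i}\delta_S>1$, then $y_i=M+1$. Every $S\ni i$ then has $d_S<0$ and $\delta_S=0$, which is absurd. If $\sum_{S\ni i}\delta_S<1$, then $y_i=-1$, so $d_{\{i\}}>0$ and $\delta_{\{i\}}=2$, which is also absurd. Hence all these sums equal $1$. In particular $\delta_S<2$, so
\begin{equation}\label{NOEX}
d_S(w,y)\le0\quad\text{for all }S\in\CC.
\end{equation}
The family $\{S:\delta_S>0\}$ is balanced, and $d_S\ge0$ on it. Thus $\varphi(w,y)\ge0$, and $EG_i\ge y_i$ for all $i$.

\medskip
We next examine the transfers. If $\tau_i(t)<-\eta$, then $w_i(t)=\eta/(2M)$ and $G_i(t)<\eta/2-\eta<0$, contrary to \eqref{ICIR}. Together with \eqref{BOUND} and 4), this gives
$$-\eta\le\tau_i(t)\le\kappa\eta,\qquad\text{and}\qquad w_i(t)=1\ \text{ whenever }\ \tau_i(t)>-\eta .$$
If $\tau_i(t)=-\eta$, then $\tau_i(t)\le\tau_i(s)$ for all $s$. Dividing \eqref{ICIR} by $w_i(t)$, we get $U_i^{m_\eta}(t)\ge U_i^{m_\eta}(s|t)-\varepsilon$ and $U_i^{m_\eta}(t)\ge0$. Otherwise $w_i(t)=1$, and we use the bounds on $\tau$. In both cases,
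\begin{equation}\label{APPROX}
U_i^{m_\eta}(t)\ge U_i^{m_\eta}(s|t)-\varepsilon-(\kappa+1)\eta,\qquad U_i^{m_\eta}(t)\ge-\kappa\eta.
\end{equation}
In both cases we also have $\tau_i(t)\le\kappa\eta\,w_i(t)$, so
$$y_i\le EG_i\le E\big[w_i\,(U_i^{m_\eta}+\kappa\eta)\big].$$
Let $S$ be a pair and $m'\in\MM_S$. By \eqref{NOEX}, $E[w_iU_i^{m'}]\le y_i$ for some $i\in S$. Since the weights are positive,
\begin{equation}\label{NOBLOCK}
\min_{i\in S,\ t\in T_i}\big(U_i^{m'}(t)-U_i^{m_\eta}(t)\big)\le\kappa\eta.
\end{equation}

The weights no longer appear in \eqref{APPROX} and \eqref{NOBLOCK}. Let $m$ be a limit point of $m_\eta$ as $\eta\to0$. By \eqref{APPROX}, it is $\varepsilon$-incentive compatible and individually rational. By \eqref{NOBLOCK}, it has the required property for $m'\in\MM_S$. If $m'$ is not individually rational, then $U_i^{m'}(t)<0\le U_i^m(t)$ for some $i$ and $t$, and the property holds as well.
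\end{proof}

\begin{theorem}\label{THM1}
Assume R1)--R3). For any number of agents, there is an incentive compatible mechanism that is individually rational, incentive efficient and blocked by no pair. In particular, if $n\le3$, the incentive compatible \emph{interim} core of $\EE$ is nonempty.
\end{theorem}

\begin{proof}
Let $m$ be given by Proposition \ref{PROP} with $\varepsilon=0$. The incentive compatible mechanisms $\hat m$ with $U_i^{\hat m}\ge U_i^m$ for all $i$ form a nonempty compact set. Choose one that maximizes $\sum_iEU_i^{\hat m}$. It is incentive efficient, so $N$ does not block it. Any singleton or pair that blocked it would block $m$. If $n\le3$, there are no other coalitions.
\end{proof}

\subsection{A continuum of types}\label{CONT}

In this subsection only, each $T_i$ is a compact metric space with a Borel probability $p_i$. Types remain independent, R2) holds, and $u_i$ is jointly continuous and concave in the bundle. A mechanism is a measurable map $T_S\to\Delta(A_S)$. Incentive inequalities are required for almost all $(s,t)$, and comparisons of utilities for almost all $t$.

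As in the weak-core of \citet{WEB81}, which \citet{ASK15} uses for normal form games, we ask an objection to bring a uniform gain. A coalition with at least two members \emph{blocks $m$ with a margin} if it has an incentive compatible mechanism $m'$ such that, for some $c>0$, $U_i^{m'}\ge U_i^m+c$ a.e.\ for each member $i$.

\begin{theorem}\label{THM2}
Under these assumptions, there is an incentive compatible, individually rational and incentive efficient mechanism that no pair blocks with a margin.
\end{theorem}

\begin{proof}
Identify mechanisms that agree a.e. They form a compact metrizable space in the weak topology of transition probabilities. In this topology, $m\mapsto E\int\psi(x,t)\,m(t)(dx)$ is continuous for every bounded $\psi$ that is measurable in $t$ and continuous in $x$ \citep{BAD88}.

For $k\ge1$, partition each $T_i$ into finitely many Borel cells on which $u_i(x_i,\cdot)$ varies by at most $1/k$, for every feasible $x_i$. Discard the null cells. Form the finite economy whose types are the cells, the utility of a cell being the average of $u_i$ over it. Let $m_k$ be given by Proposition \ref{PROP} with $\varepsilon=1/k$. We also regard $m_k$ as a mechanism of the original economy. Put
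$$h_{ik}(t)=\max_DU_i^{m_k}(D|t),\qquad t\in T_i,$$
where $D$ runs over the cells. These functions are uniformly bounded and equicontinuous. If $t$ belongs to the cell $C$, then
\begin{equation}\label{CELL}
U_i^{m_k}(C)-1/k\le U_i^{m_k}(t)\le h_{ik}(t)\le U_i^{m_k}(C)+2/k.
\end{equation}
Along a subsequence, $m_k\to m$, and $h_{ik}\to h_i$ uniformly. Integrating over measurable sets and using \eqref{CELL}, we obtain $U_i^m=h_i\ge0$ a.e. In the same way, for each $t$, $U_i^m(s|t)\le h_i(t)$ for almost all $s$. Thus $m$ is incentive compatible and individually rational.

Suppose that a pair blocks $m$ through $m'$ with margin $c$. Average $m'$ over products of cells to get a mechanism $m'_k$ of the finite economy. By independence, $U_i^{m'_k}(D|C)$ is the average of $U_i^{m'}(s|t)$ over $D\times C$. This is at most the average of $U_i^{m'}$ over $C$, and is within $1/k$ of that average when $D=C$. Hence $m'_k$ is $1/k$-incentive compatible. It gives the type $C$ at least the average of $h_i$ over $C$, plus $c-1/k$. By \eqref{CELL} and uniform convergence, this exceeds $U_i^{m_k}(C)$ for all cells once $k$ is large. This contradicts the choice of $m_k$.

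Finally, the incentive compatible mechanisms $\hat m$ with $U_i^{\hat m}\ge h_i$ a.e.\ form a closed set, because these conditions can be written as integral inequalities over measurable rectangles. We conclude as in Theorem \ref{THM1}.
\end{proof}

\section{Objections by larger coalitions}\label{LARGE}

We return to finite type sets and show that no coalition can be added to those of Theorem \ref{THM1}. The obstruction is the family $\{2,4\}$, $\{3,4\}$, $\{1,2,3\}$, $\{1\}$, which is balanced with weights $1/2$ when $n=4$. In it, agent 1 trades only half of the time. In the economy below, the high type of agent 1 has no use for the bundle of the low type, nor for the endowment, but he values their average.

\begin{theorem}\label{THM3}
Let $n\ge4$, and let $S_0$ be a coalition with $3\le|S_0|\le n-1$. There is an economy satisfying R1)--R3) in which every incentive compatible mechanism is blocked by a singleton, by a pair or by $S_0$. It has three goods and nondecreasing quasi-linear utilities. One agent has two types and the others have one.

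The same conclusion holds for all sufficiently close economies with the same type sets, utilities being compared uniformly on compact sets. These include economies with strictly positive endowments and smooth, strictly increasing, strictly concave utilities.
\end{theorem}

\begin{proof}
Number the agents so that $\{1,2,3\}\subseteq S_0$ and $4\notin S_0$. Agent 1 has two equally likely types, $H$ and $L$. A bundle is $(a,b,r)$, where $r$ is money. The endowments are
$$e_1=(0,1,7),\qquad e_2=e_3=(1,0,7),\qquad e_i=(0,0,7)\ \text{ for }i\ge4.$$
Each utility has the form $v(a,b)+r-7$, with
\begin{align*}
v_H&=3\min\{a,2b\}, & v_L&=\min\{a,1\}+b-1,\\
v_2&=\min\{a,b\}, & v_4&=3\min\{a,1\},
\end{align*}
and $v_i=0$ for the remaining agents. All utilities vanish at the endowments.

\medskip
\emph{Step 1: bounds for a single allocation.} Given an allocation, let $W_H$ and $W_L$ be the sums of all utilities in the two states. Let $\rho=v_H(a_1,b_1)-v_L(a_1,b_1)$. We claim that
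\begin{equation}\label{POINT}
W_H\le6,\qquad 0\le\rho\le5,\qquad W_L\le3+\rho/2.
\end{equation}
First, $W_H\le3(a_1+a_2+a_4)\le6$. Put $\bar a=\min\{a_1,1\}$ and $q=\min\{\bar a,b_1\}$. Since $\bar a,b_1\le1$, we have $v_L\le q$. Also $v_H\ge3q$, so $\rho\ge2q\ge0$. Next let $c=\min\{a_1,2b_1\}\le2$. Then $\bar a\ge c/2$ and $b_1\ge c/2$, so $\rho\le2c+1\le5$. Finally, put $d=\max\{\bar a+a_2-1,0\}$. From $b_2\le1-b_1$ and $a_4\le2-\bar a-a_2$, we get
$$v_L+v_2\le\min\{b_1+\bar a+a_2-1,\ \bar a\}\le q+d,\qquad v_4\le3-3d.$$
Hence $W_L\le3+q\le3+\rho/2$.

\medskip
\emph{Step 2: what the grand coalition can pay.} Let $m$ be incentive compatible. If it is not individually rational, a singleton blocks it, so assume that it is. Let $U_H,U_L\ge0$ be the utilities of the two types of agent 1, and put $y_1=(U_H+U_L)/2$. For $i\ge2$, let $y_i\ge0$ be the utility of agent $i$. Denote by $\rho_H$ and $\rho_L$ the means of $\rho$ under the lotteries $m(H)$ and $m(L)$. The two incentive constraints and \eqref{POINT} give
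\begin{equation}\label{RENT}
0\le\rho_L\le U_H-U_L\le\rho_H\le5.
\end{equation}
As $U_L\ge0$, it follows that $\rho_L\le2y_1$. By \eqref{POINT} again,
\begin{equation}\label{UP}
2y(N)\le6+3+\rho_L/2\le9+y_1.
\end{equation}

\emph{Step 3: what the coalitions can claim.} Let $j\in\{2,3\}$. If $y_j+y_4<3$, the pair $\{j,4\}$ blocks: $j$ sells his unit of the first good to agent 4 at a price strictly between $y_j$ and $3-y_4$.

Suppose that $y(S_0)<7/2$. By \eqref{RENT}, we can choose $U'_H>U_H$, $U'_L>U_L$ and $y'_i>y_i$, $i\in S_0-1$, such that
$$0<U'_H-U'_L<5,\qquad\tfrac12(U'_H+U'_L)+y'(S_0-1)=7/2.$$
Let $S_0$ use the following mechanism.
\begin{itemize}
\item After the report $H$, agent 1 consumes $(a,b)=(2,1)$ and receives the net amount $U'_H-6$ of money.
\item After the report $L$, agent 1 consumes $(1,0)$ and receives $U'_L$, while agent 2 consumes $(1,1)$.
\item In both cases, each member $i\ne1,2$ receives $y_i'$, and agent 2 settles the balance.
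\end{itemize}
Agent 1 pays at most $6$ and agent 2 at most $7/2$, so the mechanism is feasible. Truthful reports give agent 1 the utilities $U'_H$ and $U'_L$. By lying, $H$ gets $U'_L<U'_H$, and $L$ gets $U'_H-5<U'_L$. The utilities of the members add up to $6$ in state $H$ and to $1$ in state $L$, so agent 2 obtains $y'_2$. Hence $S_0$ blocks $m$.

If none of these three objections were available, we would have
$$2y(N)-y_1\ \ge\ (y_2+y_4)+(y_3+y_4)+y(S_0)\ \ge\ 19/2,$$
contrary to \eqref{UP}. This proves the first assertion.

\medskip
\emph{Step 4: nearby economies.} Suppose that economies $\EE_k$ converge to this one in priors, endowments and utilities. Suppose also that each has an incentive compatible mechanism $m_k$ that is not blocked by a singleton, a pair or $S_0$. A subsequence of $m_k$ converges to an incentive compatible and individually rational mechanism $m$ of the limit economy. One of the objections of Step 3 blocks $m$. This objection is deterministic, and its gains and its incentive inequalities are strict.

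Make it feasible in $\EE_k$ by rescaling each good of which the coalition owns a positive amount in the limit, and by dividing the other goods equally. The allocations change by amounts that tend to zero. So the objection blocks $m_k$ for large $k$, a contradiction.

For the last assertion, note that our formulas define nondecreasing concave functions on all of $\R^3$. Mollify them, add a small multiple of a smooth, strictly increasing and strictly concave function, and increase all endowments slightly.
\end{proof}

Theorems \ref{THM1} and \ref{THM3} together give the following.

\begin{corollary}\label{COR}
Let a family of coalitions contain all singletons and pairs. Then the following are equivalent:
\begin{itemize}
\item[(i)] every economy satisfying R1)--R3) has an incentive compatible mechanism that no member of the family blocks;
\item[(ii)] the family has no member $S$ with $3\le|S|\le n-1$.
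\end{itemize}
In particular, the incentive compatible \emph{interim} core is nonempty for all such economies with $n$ agents if and only if $n\le3$.
\end{corollary}

\subsection{Comparison with \emph{ex ante} negotiation and interdependent values}

Theorem \ref{THM1} is not a consequence of the small size of the coalitions alone. Here are two economies with three agents and an empty incentive compatible core. In both, agent 1 has two equally likely types $H$ and $L$, the other agents have no private information, and lotteries are allowed.

\begin{itemize}
\item[1.] \emph{Ex ante negotiation.} Let a coalition block whenever it has an incentive compatible mechanism that raises the expected utility $y_i=EU_i^m$ of each member. As recalled in the introduction, the resulting core is nonempty under independent private values and quasi-linearity. We show that R1)--R3) alone do not suffice.

There are three goods, and agent $i$ owns one unit of good $i$. For a bundle $x$, write $|x|=x^1+x^2+x^3$ and
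$$f(x)=\min\{|x|/2,\ x^1+x^2,\ x^1+x^3,\ x^2+x^3\}.$$
This is the utility of the direct market \citep{ShS69} of the three-person majority game. It is concave and positively homogeneous, hence superadditive. Agents 2 and 3 and the type $L$ have utility $f$. The type $H$ has utility $\frac12\min\{x^2,x^3\}$. Every utility is at most $|x|/2$, so $y(N)\le3/2$ for every mechanism.

Suppose that $m$ is incentive compatible and unblocked. Agents 2 and 3 can share $(0,1,1)$, so $y_2+y_3\ge1$. For $s\in[0,1]$, the pair $\{1,j\}$ can give agent 1 the bundle $s(e_1+e_j)$ after the report $L$ and nothing after $H$, the rest going to $j$. This is incentive compatible and yields the payoffs $(s/2,1-s/2)$. If $y_1<1/2$, it follows that $y_1+y_j\ge1$ for $j=2,3$. Then $y(N)\ge2-y_1>3/2$, which is impossible.

So $y_1\ge1/2$ and $y(N)=3/2$. Almost surely, nothing is wasted and every agent has utility $|x_i|/2$. Thus $H$ receives nothing. By incentive compatibility, $\min\{x_1^2,x_1^3\}=0$ almost surely after the report $L$. Take such an allocation, say with $x_1^2=0$, and put $z=x_2+x_3$. Then $z^1+z^3\ge f(z)\ge|z|/2$, so $z^1+z^3\ge z^2=1$. Hence $|x_1|\le1$ and $f(x_1)\le1/2$. This gives $y_1\le1/4$, a contradiction.

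The \emph{ex ante} incentive compatible core of this economy is therefore empty, while its \emph{interim} counterpart is nonempty by Theorem \ref{THM1}.

\item[2.] \emph{Interdependent values.} Keep Definition \ref{CORE}, but let the utilities of agents 2 and 3 depend on the type of agent 1. Bundles are $(a,b,r)$, and the endowments are $(0,0,2)$, $(1,0,2)$ and $(0,1,2)$. Utilities have the form $v_i(a,b)+r-2$, where
$$\begin{array}{c|ccc}
 & v_1 & v_2 & v_3\\ \hline
L & \min\{a+b,1\} & \min\{a,b\} & 0\\
H & \min\{a+b,1\}+\min\{a,b\} & 3(a+b-1) & 3(a+b-1)
\end{array}$$
Put $q=\min\{a_1,b_1\}$. In state $L$, the sum of utilities is at most $a_1+b_1+1-\max\{a_1,b_1\}=1+q$. In state $H$, it is at most $q-2(a_1+b_1)\le-3q$.

Let $m$ be incentive compatible and individually rational, with utilities $U_H$, $U_L$, $y_2$, $y_3$. Let $q_H$ and $q_L$ be the means of $q$ after the two reports. The incentive constraints give $0\le q_L\le U_H-U_L\le q_H$. Therefore
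$$U_H+y_2+y_3\le\tfrac12(1+q_L-3q_H)+\tfrac12(U_H-U_L)\le\tfrac12.$$

If $y_2+y_3<1/2$, the pair $\{2,3\}$ blocks: agent 3 sells his unit to agent 2 at a price strictly between $3/2+y_3$ and $2-y_2$. If $U_H+y_j<1/2$ for some $j\in\{2,3\}$, choose $c$ with $U_H<c<1/2-y_j$. Let $j$ pay $c$ to agent 1 and, after the report $L$ only, sell him his unit at the price $1$. Each type of agent 1 gets $c$ whatever he reports, and $j$ gets $1/2-c$. So $\{1,j\}$ blocks.

If none of these objections were available, adding the three inequalities would give $U_H+y_2+y_3\ge3/4$. Hence the incentive compatible \emph{interim} core is empty.
\end{itemize}

\section{Comment on other blocking rules}\label{COM}

Apart from the presence of the singletons, the proof of Theorem \ref{THM1} uses the family $\CC$ only through Lemma \ref{BAL}. For $n\ge3$, that lemma also holds for the family made of the singletons and the coalitions $N-i$. Indeed, let $\BB$ be a balanced subfamily. If it contains every $N-i$, Lemma \ref{KEY} applies. If it contains none, it contains all singletons. Otherwise, it contains some $N-j$ and omits some $N-k$. Its members of size $n-1$ then all contain $k$, so their weights add up to at most $1$. Those that contain $j$ have total weight less than $1$, so $\{j\}\in\BB$. In the last two cases \eqref{SUPER} suffices. Thus Theorem \ref{THM1} remains true with the coalitions of size $n-1$ in place of the pairs. By Theorem \ref{THM3}, the two kinds of objections cannot be allowed together when $n\ge4$.

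Allowing coalitions to object on finer events as well, as in the credible core of \citet{DuV05}, only adds objections. The emptiness in Theorem \ref{THM3} therefore persists, but Theorem \ref{THM1} says nothing about such rules. Our existence proof also uses lotteries, and it uses independence in \eqref{SLICE}. We have not determined whether the result for three agents holds for deterministic mechanisms, or for private values with correlated types.

\end{document}
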